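\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\OO}{\mathcal O}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\allowdisplaybreaks
\title{A Tight Log-Squared Lower Bound On The Inner Iterations\\
For Strongly Monotone Quasi-Variational Inequality Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inexact projection methods for strongly monotone quasi-variational inequalities (QVIs) converge linearly in the number of outer iterations. We show that, in general, no method converges linearly in the number of first-order evaluations of a convex Lipschitz constraint. This holds in every fixed dimension $n\ge5$, under Slater's condition, with a known operator and an arbitrarily slowly moving constraint set. Let $\gamma>0$ be the Lipschitz constant of the moving projection, $L/\mu$ the condition number, and $\theta=\gamma L/\mu$. For $\theta\le1/2$ and sufficiently small $\epsilon$, the optimal number of evaluations, randomized or deterministic, is $\Theta(n\log^2(1/\epsilon)/\log(1/\theta))$. A fixed set needs only $\OO(n\log(1/\epsilon))$. For every $\theta\in(0,1)$ and small $\epsilon$ we determine the deterministic complexity within a factor $\log n$; it becomes nearly quadratic in $n$ as $\theta\to1$. The order $\log^2(1/\epsilon)$ persists when the constraint has a H\"older gradient of any exponent below one. It drops to $\OO(\log(1/\epsilon))$ when the gradient is Lipschitz or the sets are translates of one another.
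\end{abstract}

\section{INTRODUCTION}
Quasi-variational inequalities (QVIs) extend variational inequalities (VIs) to equilibrium models in which the feasible set reacts to the decision. Given an operator $F:\R^n\to\R^n$ and compact convex sets $K(x)\subseteq\R^n$, the problem is to find $x^*\in K(x^*)$ with
\begin{align}\label{qvi}
\langle F(x^*),y-x^*\rangle\ge0,\quad\forall y\in K(x^*).
\end{align}
In the stochastic version (SQVI), $F$ is an expectation that can only be sampled. We are concerned with sets given by functional constraints,
\begin{align}\label{set}
K(x)=\{y\in Y\mid g(x,y)\le0\},
\end{align}
where $Y$ is known and $g(x,\cdot)$ is convex. Several constraints are covered by taking their maximum.

Suppose that $F$ is $\mu$-strongly monotone and $L$-Lipschitz, and that the projection onto $K(x)$ is $\gamma$-Lipschitz in $x$. Projection methods then converge linearly if $\gamma+\sqrt{1-\mu^2/L^2}<1$ \cite{noor,mijajlovic}. Nesterov and Scrimali \cite{ns} weakened this condition to $\gamma L/\mu<1$, and its sharpness is studied in \cite{wachsmuth}. These methods take exact projections for granted. Alizadeh, Otero and Jalilzadeh \cite{aoj} instead approximate each projection onto \eqref{set} by an inner algorithm. Their method finds an $\epsilon$-solution of an SQVI with $\OO(\log(1/\epsilon))$ outer iterations, $\OO(1/\epsilon^2)$ samples and, up to logarithms, $\OO(1/\epsilon)$ inner iterations; see \cite{aj} for an extension. We determine how far the last count can be reduced in a given dimension.

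\subsection{Inner Iterations and Existing Gaps}
An inner iteration of a first-order method evaluates the constraint and a subgradient, so we count such evaluations. If $K(x)$ does not depend on $x$, cutting-plane methods need only $\OO(n\log(1/\epsilon))$ of them \cite{ny,nor}.

{\bf Gaps.} Two questions arise when the set moves.
\begin{itemize}
\item[(i)] Consecutive subproblems of a linearly convergent method differ by an amount proportional to the current error, and each has to be solved only to a comparable accuracy. Can warm starts, or a single-loop method, give a linear rate in the total number of evaluations?
\item[(ii)] QVIs are regarded in \cite{aoj} as harder than VIs. Are they provably harder when $\gamma$ is small, and are they harder than the usual moving-set model, in which $K(x)$ is a translate of a fixed set?
\end{itemize}

\subsection{Contributions}
The answer to (i) is no, and the answer to both parts of (ii) is yes. Table \ref{tab} gives the bounds, with $\theta=\gamma L/\mu$. Its second row is tight for $\theta\le1/2$. This range contains the whole parameter range of \cite{aoj} once $L/\mu\ge5/4$. The third row is tight for $\theta\le n^{-1/n}$, and tight within a factor $\log n$ otherwise. It follows that the method of \cite{aoj}, with a cutting-plane inner algorithm restarted from scratch at every step, has the optimal dependence on $\epsilon$ (Corollary \ref{cor}).

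\begin{table}[htb]
\centering\small
\caption{Constraint evaluations under Assumptions \ref{a1}--\ref{a3}, for known $F$, $n\ge5$ and sufficiently small $\epsilon$. Here $\mathcal L=\log(1/\epsilon)$. In the last three rows the constants depend on the problem parameters.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|l|}\hline
Setting & Lower bound & Upper bound & Reference\\\hline
Fixed set & & $n\mathcal L$ & \cite{ny,nor}\\\hline
Randomized & $n\mathcal L^2/\log(2/\theta)$ & $n\mathcal L^2/\log(1/\theta)$ & Thms.\ \ref{main}, \ref{upper}\\\hline
Deterministic & $n\mathcal L^2\min\{\frac n{\log n},\frac1{\log(1/\theta)}\}$ & $n\mathcal L^2\min\{n,\frac1{\log(1/\theta)}\}$ & Thms.\ \ref{main}, \ref{upper}\\\hline
$\nabla_yg$ H\"older, exponent $<1$ & $\mathcal L^2$ & $\mathcal L^2$ & Thms.\ \ref{holder}, \ref{upper}\\\hline
$\nabla_yg$ Lipschitz & & $\mathcal L$ & Thm.\ \ref{linear}\\\hline
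Translates of one set & & $\mathcal L$ & Thm.\ \ref{linear}\\\hline
\end{tabular}
\end{table}

Our hard sets have a narrow pit at the bottom, and the value of a contraction can be read only at the bottom of the pit. The pit is much smaller than $\epsilon$, so its position can be drawn afresh whenever $x$ moves by $\epsilon$. Each new evaluation of the contraction then costs a complete convex search. The main work is to arrange this while every projection onto $K(x)$ stays $\gamma$-Lipschitz in $x$.

Several ingredients are known. The nested functions that form the pit go back to Nemirovski and Yudin \cite{ny}, and their analysis by guessing signs follows \cite{bgp}. Local smoothing is from \cite{gn}, and diagonally shifted grids appear in \cite{chan}. Lemma \ref{outer} adapts the chain constructions for contractions in \cite{pr,jr}; a bound of order $n\log(1/\epsilon)/\log n$ for nonexpansive maps is given in \cite{weak}. These works bound the cost of one convex program or of one fixed-point problem. Lower bounds for other nested problems include those for bilevel optimization \cite{jl} and the log-squared bound for planar Tarski fixed points \cite{tarski}. We know of no published bound that separates QVIs from VIs in their dependence on $\epsilon$ when $\theta<1$.

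The assumptions are listed below. Section \ref{sec:lower} proves the lower bounds, Section \ref{sec:upper} proves the upper bounds, and Section \ref{sec:end} lists what remains open.

\subsection{Assumptions}
{\bf Notations.} We write $\|\cdot\|$ for the Euclidean norm, $\B$ for its closed unit ball, $\PP_C[w]$ for the projection of $w$ onto $C$, and $t_+=\max\{t,0\}$. Logarithms are natural, and $\kappa\triangleq L/\mu$.

\begin{assumption}\label{a1}
$F$ is $\mu$-strongly monotone and $L$-Lipschitz on $\R^n$, and $\|F(0)\|\le L$.
\end{assumption}
\begin{assumption}\label{a2}
$\|\PP_{K(x)}[w]-\PP_{K(x')}[w]\|\le\gamma\|x-x'\|$ for all $x,x',w\in\R^n$, and $\theta\triangleq\gamma\kappa\in(0,1)$.
\end{assumption}
\begin{assumption}\label{a3}
$K$ has the form \eqref{set}, with $Y$ closed and convex and $\B\subseteq Y\subseteq2\B$. The function $g$ is $2$-Lipschitz on $\R^n\times\R^n$ and convex in $y$, and $g(x,0)\le-1/4$ for all $x$.
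\end{assumption}

In particular, $\frac18\B\subseteq K(x)$ and $\|F\|\le3L$ on $Y$. An algorithm knows $F$, $Y$ and the constants. An {\em evaluation} at any $(x,y)\in\R^n\times\R^n$ returns $g(x,y)$ and a subgradient of $g(x,\cdot)$ at $y$. The algorithm must work for every selection of subgradients, and all other computation is free. Lower bounds in this model also apply to SQVIs, where less is known about $F$. A point $\hat x$ is an {\em $\epsilon$-solution} if $\|\hat x-x^*\|\le\epsilon$.

\section{LOWER BOUND ANALYSIS}\label{sec:lower}
We rely on the following standard facts.
\begin{lemma}\label{basic}
(a) For a nonempty closed convex set $C$, both $\PP_C$ and $I-\PP_C$ are nonexpansive.
(b) \cite{grunbaum} A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.
(c) \cite{ny} Let a convex body lie in a known ball of radius $R$ and contain a ball of radius $r$. For $\delta\le R$, the center-of-gravity method finds a point of the body that maximizes a given coordinate within $\delta$, using $\OO(n\log(2R^2/(r\delta)))$ separation queries.
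\end{lemma}
\begin{proposition}\label{contraction}\cite{ns}
Let $S(x)$ be the solution of the VI with operator $F$ on the set $K(x)$. Under Assumptions \ref{a1} and \ref{a2}, $S$ is $\theta$-Lipschitz, and its fixed point is the unique solution $x^*$ of \eqref{qvi}.
\end{proposition}

\subsection{The Outer Problem}
Consider $\theta_0$-Lipschitz maps $T:\R^k\to R\B$, where $\theta_0\in(0,1)$. A {\em ball query} at $z$ returns the restriction of $T$ to $z+\epsilon\B$. An algorithm {\em succeeds} if its output is at distance less than $2\epsilon$ from the fixed point of $T$.

\begin{lemma}\label{outer}
Let $d,N\ge1$ be integers, $k\ge2d-1$, $q=\theta_0^d/(40d^3)$ and $Rq^N\ge\epsilon$.

{\bf (i)} A deterministic algorithm that always succeeds makes at least $Nd$ ball queries on some $T$.

{\bf (ii)} For $d=1$, there is a distribution of $T$ under which any randomized algorithm succeeds with probability at most $2(\E[J]+1)/N$, where $J$ is its number of ball queries.
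\end{lemma}
\begin{proof}
Put $\vartheta=\theta_0d/(d+1)$, $w_1=\vartheta/(4d^2)$ and $w_{i+1}=\vartheta(w_i-2q)$. Since $\vartheta^d\ge\theta_0^d/e$, we have $w_1\ge w_i\ge3dq-2(d-1)q\ge3q$ for $i\le d$. For orthonormal $e_1,\dots,e_d\in\R^k$, define
$$G(z)=\min\{1,2(1-\|z\|)_+\}\Big[w_1e_1+\sum_{i=1}^{d-1}\min\{w_{i+1},\vartheta(\langle e_i,z\rangle-q)_+\}\,e_{i+1}\Big].$$
The bracket is $\vartheta$-Lipschitz and has norm at most $\vartheta/(4d)$, so $G$ is $\theta_0$-Lipschitz. It vanishes outside $\B$. It equals $\bar z\triangleq\sum_iw_ie_i$ on the ball $\bar z+q\B\subseteq\frac12\B$.

Take $N$ such maps $G_0,\dots,G_{N-1}$, each with its own orthonormal vectors. Set $R_j=Rq^j$, $o_0=0$, $o_{j+1}=o_j+R_j\bar z_j$, and
$$T(z)=\sum_{j=0}^{N-1}R_jG_j\big((z-o_j)/R_j\big).$$
The balls $U_j=o_j+R_j\B$ are nested, and only the $j$th term varies on $U_j\setminus U_{j+1}$. Hence $T$ is $\theta_0$-Lipschitz. Its norm is at most $R$, and its fixed point is $o_N$.

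{\bf (i)} Suppose there are fewer than $Nd$ queries. Count the output as one more, pad to $Nd$ points, and split them into $N$ consecutive groups. Let $z_1,\dots,z_d$ be the points of group $j$ in the coordinates $(z-o_j)/R_j$. In these coordinates the query radius is at most $q$. When $z_i$ arrives, choose the vector $e_i$ of $G_j$ orthogonal to $e_1,\dots,e_{i-1},z_1,\dots,z_{i-1}$, with $\langle e_i,z_i\rangle\le0$.

On the query ball around $z_i$ we then have $\langle e_l,\cdot\rangle\le q$ for all $l\ge i$, so $G_j$ depends there only on $e_1,\dots,e_i$. Since $\langle e_d,\cdot\rangle\ge2q$ on $\bar z_j+q\B$, the ball misses $U_{j+1}$, and the later terms of $T$ vanish on it. Thus each answer is consistent with all later choices. Every point of group $j$ is at distance at least $2qR_j\ge2\epsilon$ from $U_{j+1}\ni o_N$, so the algorithm fails.

{\bf (ii)} Let the vector $e^{(j)}$ of $G_j$ be a fixed unit vector times an independent uniform sign. Say that $j$ {\em blocks} $z$ if $\langle e^{(j)},z-o_j\rangle\le0$. As in (i), the answer at $z$ then depends only on the signs up to $j$, and $\|z-o_N\|\ge2\epsilon$. For each query, and for the output, reveal the signs in order until a revealed index blocks the point or none is left. A new sign blocks with probability at least $1/2$, so at most $2(\E[J]+1)$ signs are revealed in expectation. Success forces all $N$ to be revealed, and Markov's inequality applies.
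\end{proof}

\subsection{The Hard Instances}
Fix $n\ge5$, $0<\mu\le L$, $0<\gamma<\mu/L$ and $\alpha\in[0,1)$. The value $\alpha=0$ gives a piecewise affine constraint, and $\alpha>0$ gives one with an $\alpha$-H\"older gradient. Assume throughout this section that
\begin{align}\label{small}
\Lambda\triangleq\epsilon^{-(1-\alpha)/16}\ge(n/\gamma)^{56}.
\end{align}
We have not optimized the exponents. Let $k=\lfloor(n-1)/4\rfloor$, $m=n-1-2k\ge2k$, $\theta_0=\theta n/(n+1)$, and
\begin{gather*}
B=\lfloor\log_4\Lambda\rfloor,\qquad \ell_b=4^{-b}\epsilon\Lambda^{-3},\qquad H=4^{-B}\ell_B/2,\qquad R=\epsilon\Lambda,\\
\eta=\Lambda^{-8},\qquad\varrho=\epsilon\Lambda^{-6},\qquad\sigma=\varrho^\alpha.
\end{gather*}
Then $\epsilon\Lambda^{-5}/2\le H\le\ell_B\le\ell_0\le R\le\Lambda^{-15}$ and $\epsilon\Lambda^{10}\le\sigma\le1$. Together with \eqref{small} and $\kappa<1/\gamma$, this gives
\begin{align}\label{par}
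7n\eta R<H,\qquad10\varrho\le H,\qquad4\kappa R\le\sigma\eta,\qquad4n\ell_0\le\sigma4^{-B}.
\end{align}

{\bf The pit.} Call $a\in\R^k$ and $c=(c_{i,b})_{1\le i\le m,\,0\le b\le B}$ {\em admissible} if $\|a\|\le R/\kappa$, $c_{i,0}=0$ and $|c_{i,b}-c_{i,b-1}|\le\ell_b$. The admissible pairs form a convex set, and they satisfy $|c_{i,b'}-c_{i,b}|\le\ell_b/3$ for $b'>b$. For $u\in\R^k$ and $v\in\R^m$, let
\begin{gather*}
f_{i,b}(v)=4^{-b}\big(|v_i-c_{i,b}|-\ell_b/2\big)\quad(0\le b<B),\qquad f_{i,B}(v)=4^{-B}|v_i-c_{i,B}|,\\
f_i=\max_bf_{i,b},\qquad f=\max_if_i,\qquad\Phi(u,v)=\max\big\{f(v),\ \|u\|_\infty-2R,\ \eta\|u-a\|_1\big\}.
\end{gather*}
The function $\Phi$ is nonnegative, convex and $1$-Lipschitz. It is a maximum of affine pieces whose gradients do not depend on $(a,c)$.

\begin{lemma}\label{pit}
For admissible $(a,c)$ the following hold.
\begin{itemize}
\item[(a)] If $|v_i-c_{i,b}|\ge\frac45\ell_b$, then $f_{i,b'}(v)<f_{i,b}(v)$ for all $b'>b$.
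\item[(b)] If $M\triangleq\max\{f(v),\|u\|_\infty-2R\}\ge H/2$, then $\eta\|u-a\|_1<M$.
\item[(c)] If $f_{i,B}(v)<H/2$, then $f_{i,b}(v)<0$ for all $b<B$.
\item[(d)] $\Phi$ does not depend on $(a,c)$ where $\|(u,v)\|_\infty\ge3R$, and $\Phi\le4R$ where $\|(u,v)\|_\infty\le4R$.
\end{itemize}
\end{lemma}
\begin{proof}
If $|v_i-c_{i,b}|\le t$ and $t\ge\frac45\ell_b$, then
\begin{align}\label{dom}
f_{i,b'}(v)\le4^{-b-1}(t+\ell_b/3)<4^{-b}(t-\ell_b/2)\qquad\mbox{for all }b'>b.
\end{align}
This gives (a). For (b), we have $\eta\|u-a\|_1\le n\eta(M+3R)\le7n\eta RM/H<M$. For (c), we have $|v_i-c_{i,b}|<\ell_B/4+\ell_b/3<\ell_b/2$. For (d), let $\|(u,v)\|_\infty\ge3R$ and $M_0=\max\{\|v\|_\infty-\ell_0/2,\|u\|_\infty-2R\}\ge R$. Then $f_{i,b}(v)\le(M_0+\ell_0)/4<M_0$ for $b\ge1$, so $\Phi=M_0$ by (b). The last bound follows by convexity.
\end{proof}

The next lemma controls the projections. The small slope $\eta$ does not appear in any denominator, and the coefficient of $\Delta_a$ is close to one.

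\begin{lemma}\label{sens}
Let $\mathcal E(a,c)=\{(u,v,s)\mid\sigma\Phi(u,v)\le s+\frac12\}$. For two admissible pairs, put $\Delta_a=\|a-a'\|$ and $\Delta_c=\max_{i,b}|c_{i,b}-c'_{i,b}|$. Then for every $w$,
\begin{align}\label{sensb}
\|\PP_{\mathcal E(a,c)}[w]-\PP_{\mathcal E(a',c')}[w]\|\le(1+2n4^B\eta)\Delta_a+3\sqrt n\,4^B\Delta_c.
\end{align}
\end{lemma}
\begin{proof}
Join the pairs by a segment parametrized by $t\in[0,1]$, with velocity $(\dot a,\dot c)$. Along it, $\mathcal E=\{p\mid Ap\le\mathbf b(t)\}$ with $A$ fixed and $\mathbf b$ affine. The sets vary continuously in Hausdorff distance, so the projection $p(t)$ of $w$ is continuous. By the optimality conditions, $p(t)$ equals the projection $p_I(t)$ of $w$ onto $\{p\mid A_Ip=\mathbf b_I(t)\}$ for some linearly independent set $I$ of rows active at $p(t)$. Each $p_I$ is affine, and its derivative is the least-norm solution of $A_I\dot p=\dot{\mathbf b}_I$. Thus $p(t)$ is piecewise affine. It suffices to exhibit, for each such $I$, one solution whose norm is at most the right side of \eqref{sensb}.

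Write $s=\sigma h-\frac12$, so that each row says that an affine piece of $\Phi$ is at most $h$. As $\sigma\le1$, it is enough to bound $\|(\dot u,\dot v,\dot h)\|$. Unspecified velocities are set to zero.

{\em Case 1: no row of $I$ comes from $\eta\|u-a\|_1$.} The equations have the form $\dot v_i=\dot c_{i,b}\pm4^b\dot h$ or $\dot u_j=\pm\dot h$. By linear independence, at most one coordinate of $(u,v)$ occurs in more than one equation, and it then occurs in exactly two. If there is none, take $\dot h=0$. Otherwise the two coefficients of $\dot h$ are distinct integers, so the two equations determine $\dot h$, with $|\dot h|\le2\Delta_c$. In both cases every entry of the solution is at most $3\cdot4^B\Delta_c$ in absolute value.

{\em Case 2: some row of $I$ comes from $\eta\|u-a\|_1$.} Then $h=\Phi=\eta\|u-a\|_1\ge0$. By Lemma \ref{pit}(b) and (c), only pieces of $f$ with $b=B$ can be active. Let $\mathcal J=\{j\mid|u_j|-2R=h\}$. For $j\in\mathcal J$, the numbers $u_j$ and $u_j-a_j$ have the same nonzero sign $\varsigma_j$. Set
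$$\dot h=-\frac{\eta\sum_{j\in\mathcal J}\varsigma_j\dot a_j}{1-\eta|\mathcal J|},\qquad\dot u_j=\varsigma_j\dot h\ \ (j\in\mathcal J),\qquad\dot u_j=\dot a_j\ \ (j\notin\mathcal J).$$
This solves the equation of every active row that involves $u$. For an active piece of $f_{i,B}$, set $\dot v_i=\dot c_{i,B}\pm4^B\dot h$ with the sign of that piece. If both signs are active, then $h=0$, $u=a$, $\mathcal J=\emptyset$ and $\dot h=0$, so there is no conflict. Finally, $|\dot h|\le2\eta\sqrt n\Delta_a$, and the solution has norm at most $\Delta_a+\sqrt n(\Delta_c+4^B|\dot h|)$.
\end{proof}

{\bf Smoothing.} For $\alpha=0$ let $r=0$ and $\Psi=\Phi$. For $\alpha>0$ let $r=\varrho/\sigma$ and
$$\Psi(p)=\min_{\|\zeta\|\le r}\Big\{\sigma\Phi(p-\zeta)+r-\sqrt{r^2-\|\zeta\|^2}\Big\},\qquad p=(u,v).$$
Then $\Psi$ is convex and $\sigma$-Lipschitz, and $0\le\Psi\le\sigma\Phi$. At the minimizer, $\zeta/\sqrt{r^2-\|\zeta\|^2}$ is a subgradient of $\sigma\Phi$, so $\|\zeta\|\le\varrho$. Hence $\Psi(p)$ depends only on $\Phi$ restricted to $p+\varrho\B$. The conjugate of $\Psi$ is $(\sigma\Phi)^*+r\sqrt{1+\|\cdot\|^2}-r$. It has domain in $\B$ and is $r/3$-strongly convex there. Therefore
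\begin{align}\label{hold}
\|\nabla\Psi(p)-\nabla\Psi(p')\|\le\min\{2\sigma,\,3\sigma\|p-p'\|/\varrho\}\le3\|p-p'\|^\alpha.
\end{align}

{\bf The grids.} For $i=1,\dots,m$, cut $\R^k$ into open cubes, called {\em $i$-cells}, by the hyperplanes $z_j\in\frac\epsilon n(\mathbb Z+\frac im)$. Each cell has diameter less than $\epsilon$. Let $\delta_i(z)$ be the distance from $z$ to the union of these hyperplanes, and define the weights
$$\lambda_{i,b}(z)=\min\big\{1,\big(2mn(B+1)\delta_i(z)/\epsilon-b\big)_+\big\},\qquad b=1,\dots,B.$$
They are switched on in order: $\lambda_{i,b+1}(z)>0$ implies $\lambda_{i,b}(z)=1$. Call $i$ {\em full} at $z$ if $\delta_i(z)\ge\epsilon/(2mn)$, in which case all its weights equal one. Each coordinate of $z$ prevents at most one index from being full. Hence at least $m-k\ge m/2$ indices are full at every $z$.

Give every $i$-cell $Q$ signs $\xi_{i,Q,1},\dots,\xi_{i,Q,B}\in\{-1,1\}$, and put
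$$c_{i,b}(z)=\sum_{l=1}^b\ell_l\,\lambda_{i,l}(z)\,\xi_{i,Q,l}\qquad(z\in Q),$$
with $c_{i,b}=0$ on the hyperplanes. The weights vanish near the hyperplanes. So $c_{i,b}$ is Lipschitz on $\R^k$, with constant at most $n^2(B+1)\Lambda^{-3}\le n^2\Lambda^{-2}$.

{\bf The instance.} Write points of $\R^n$ as $y=(u,u',v,s)\in\R^k\times\R^k\times\R^m\times\R$. With $\beta=\sqrt{L^2-\mu^2}$, let
\begin{gather*}
F(y)=\big(\mu u-\beta u',\ \beta u+\mu u',\ \mu v,\ \mu(s+1)\big),\qquad z(y)=(\mu u-\beta u')/L,\\
Y=\{y\mid\|(u,v,s)\|\le1,\ \|u'\|\le1\}.
\end{gather*}
The linear map $z(\cdot)$ is nonexpansive. Given the signs $\xi$ and a $\theta_0$-Lipschitz map $T:\R^k\to R\B$, let $\Psi_x$ be the function $\Psi$ for the admissible pair $a=T(z(x))/\kappa$, $c=c(z(x))$. The constraint is
\begin{align}\label{inst}
g(x,y)=\Psi_x(u,v)-s-\tfrac12.
\end{align}

\begin{proposition}\label{valid}
For all $T$ and $\xi$, this instance satisfies Assumptions \ref{a1}--\ref{a3}. Moreover, $z(x^*)$ is at distance less than $\epsilon$ from the fixed point of $T$.
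\end{proposition}
\begin{proof}
Assumption \ref{a1} is immediate. The function $g$ is $1$-Lipschitz in each of $x$, $(u,v)$ and $s$, and $g(x,0)\le4R-\frac12$ by Lemma \ref{pit}(d). This gives Assumption \ref{a3}.

For Assumption \ref{a2} we may ignore the fixed factor $\{\|u'\|\le1\}$. Let $\mathcal E_x$ be the set of Lemma \ref{sens} for the pair attached to $x$. By that lemma and \eqref{small}, $\PP_{\mathcal E_x}[w]$ is Lipschitz in $x$ with constant at most
$$(1+2n\Lambda^{-7})\frac{\gamma n}{n+1}+\frac{3n^3}\Lambda\le\Big(1+\frac1{2n}\Big)\frac{\gamma n}{n+1}+\frac\gamma{4n}\le\gamma.$$
The set $C_x=\{(u,v,s)\mid g\le0\}$ equals $\mathcal E_x+re_s+r\B$, where $e_s$ is the last unit vector. For any closed convex $C$ we have $w-\PP_{C+r\B}[w]=(I-\PP_{r\B})(w-\PP_C[w])$. So $\PP_{C_x}[w]$ is also $\gamma$-Lipschitz in $x$, by Lemma \ref{basic}(a).

It remains to intersect with $\B$. By Lemma \ref{pit}(d), the sets $C_x$ coincide outside the closed box $Z=\{\|(u,v,s+\frac12)\|_\infty\le4R\}$, which lies in the interior of $\B$. Fix $w$ and let $p(x)=\PP_{C_x\cap\B}[w]$. If $p(x)\notin Z$ for some $x$, then all the sets agree near $p(x)$, and $p$ is constant because local optimality implies global optimality. Otherwise every $p(x)$ is interior to $\B$ and equals $\PP_{C_x}[w]$. Assumption \ref{a2} follows.

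To locate the solution, fix $x$ and write $c_B=(c_{i,B})_i$. Let $y^0=(a,-\beta a/\mu,c_B,-\frac12)$. Then $z(y^0)=T(z(x))$ and $F(y^0)=\frac\mu2(2\kappa^2a,0,2c_B,1)$. Lemma \ref{pit}(c) gives $\Phi(a,c_B)=0$, and
$$\Phi(u,v)\ge\tfrac12\eta\|u-a\|_1+\tfrac124^{-B}\|v-c_B\|_\infty.$$
By the last two inequalities in \eqref{par}, $-(2\kappa^2a,2c_B)$ is therefore a subgradient of $\sigma\Phi$ at $(a,c_B)$. Thus $\nu=-F(y^0)/\|F(y^0)\|$ is an outer normal of $\mathcal E_x$ at $y^0$, and $\|\nu+e_s\|\le\sigma$. Consequently $y^1=y^0+r(\nu+e_s)$ minimizes $\langle F(y^0),\cdot\rangle$ over $K(x)$, and $\|y^1-y^0\|\le\varrho$.

For $y=S(x)$ we get $\langle F(y)-F(y^0),y-y^1\rangle\le0$, and hence $\mu\|y-y^0\|^2\le L\varrho\|y-y^0\|$. At $x=x^*$ this yields $\|z(x^*)-T(z(x^*))\|\le\kappa\varrho$. The distance to the fixed point is at most $\kappa\varrho/(1-\theta_0)\le(n+1)\kappa\varrho<\epsilon$.
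\end{proof}

\subsection{Counting Evaluations}
For $\alpha=0$, order the affine pieces of $\Phi$ so that those of $f_1,\dots,f_m$ come first, in this order. The oracle returns the gradient given by the first active piece. We show that each ball query to $T$ has to be paid for with many evaluations of $g$.

\begin{lemma}\label{sim}
An algorithm that makes at most $t$ evaluations of \eqref{inst} can be simulated with $J$ ball queries to $T$, where the following hold for every $T$.

{\bf (i)} For independent uniform signs, $\E[J]\le4t/(mB)$ if $\alpha=0$, and $\E[J]\le4t/B$ if $\alpha>0$. In the latter case an evaluation may even return $g(x,\cdot)$ on $y+\varrho\B$.

{\bf (ii)} If $\alpha=0$ and the algorithm is deterministic, a deterministic simulator can choose the signs during the run so that $J\le2t/(mB)$.
\end{lemma}
\begin{proof}
The simulator reveals the signs of each cell in the order $b=1,2,\dots$, and only when needed. Consider an evaluation at $(x,y)$, and let $z=z(x)$. The signs of index $i$ are those of the $i$-cell that contains $z$. Call the $b$th of them {\em wrong} if it equals $-\operatorname{sgn}(v_i-c_{i,b-1})$, where $\operatorname{sgn}0=1$. A wrong sign gives
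\begin{align}\label{wrong}
|v_i-c_{i,b}|=|v_i-c_{i,b-1}|+\lambda_{i,b}\ell_b,
\end{align}
and the other sign gives no larger a distance.

Call $i$ {\em settled} if all its signs of positive weight are revealed, or if a revealed sign of weight one is wrong. By Lemma \ref{pit}(a) and $2\varrho\le\ell_B/5$, the revealed signs then determine $f_i$ and its active pieces within distance $2\varrho$ of $v$. Let $\bar f_i$ be the largest value of $f_i(v)$ that is compatible with the revealed signs. We claim:
\begin{quote}
If $i$ is unsettled and its next sign turns out to be wrong, then $i$ becomes settled and $\bar f_i$ does not change.
\end{quote}
Let $b$ be the level of that sign, so that $\lambda_{i,b}>0$. If $\lambda_{i,b}<1$, all later weights vanish and $c_{i,b'}=c_{i,b}$ for $b'>b$. The claim then follows from \eqref{wrong}. If $\lambda_{i,b}=1$, apply \eqref{dom} with the right side of \eqref{wrong} as the bound on $|v_i-c_{i,b}|$. It shows that no choice of the unrevealed signs makes any $f_{i,b'}(v)$ with $b'\ge b$ exceed the value of $f_{i,b}(v)$ under the wrong sign. This proves the claim.

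{\em Step 1 for $\alpha=0$.} Take the smallest $i$ that maximizes $\bar f_i$. Stop if it is settled; otherwise reveal its next sign and repeat. By the claim, this stops at the latest when a newly revealed sign is wrong. At that point $f(v)=\max_i\bar f_i$, and the first active piece of $f$ is known.

{\em Step 1 for $\alpha>0$.} Reveal signs of every index until it is settled. Again $f(v)=\max_i\bar f_i$, and now $f$ is known on $v+2\varrho\B$.

{\em Step 2.} If $f(v)\ge H$, then $f\ge H/2$ on $v+2\varrho\B$. By Lemma \ref{pit}(b), the term containing $a$ is inactive there, and the answer is known without $T$. If $f(v)<H$, make a ball query at $z$, unless $z$ is at distance less than $\epsilon$ from an earlier ball query. In either event $a=T(z)/\kappa$ is known, and so is the answer.

A full index with an unrevealed sign has $\bar f_i\ge H$, because by \eqref{wrong} a wrong sign at level $b$ gives $f_{i,b}(v)\ge4^{-b}\ell_b/2\ge H$. So whenever a ball query is made at $z$, all $B$ signs have been revealed in at least $m/2$ cells containing $z$. Different ball queries are at least $\epsilon$ apart and share no cell. Hence
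$$JmB/2\le\mbox{the total number of revealed signs}.$$
With uniform signs, each newly revealed sign is wrong with conditional probability $1/2$. One evaluation therefore reveals at most $2$ signs in expectation if $\alpha=0$, and at most $2m$ if $\alpha>0$. This proves (i). For (ii), declare every newly revealed sign wrong, so that an evaluation reveals at most one. Set the remaining signs to $1$ after the run.
\end{proof}

\begin{theorem}\label{main}
There are absolute constants $c_0,C_0>0$ with the following property. Let $n\ge5$, $0<\mu\le L$, $0<\gamma<\mu/L$ and $0<\epsilon\le(\gamma/n)^{C_0}$. Suppose that, on every instance satisfying Assumptions \ref{a1}--\ref{a3}, an algorithm makes at most $t$ evaluations and returns an $\epsilon$-solution with probability at least $1/2$. Then

{\bf (i)} $\displaystyle t\ge c_0\,\frac{n\log^2(1/\epsilon)}{\log(2/\theta)}$;

{\bf (ii)} if the algorithm is deterministic, $\displaystyle t\ge c_0\,n\min\Big\{\frac n{\log n},\frac1{\log(1/\theta)}\Big\}\log^2(1/\epsilon)$.
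\end{theorem}
\begin{proof}
Take $\alpha=0$ and $C_0=16\cdot56$, so that \eqref{small} holds. Simulate the algorithm as in Lemma \ref{sim}, and turn its output $\hat x$ into $z(\hat x)$. By Proposition \ref{valid}, the simulator succeeds in the sense of Lemma \ref{outer} whenever $\hat x$ is an $\epsilon$-solution. We apply that lemma with $N=\lfloor\log\Lambda/\log(1/q)\rfloor$. Note that $m\ge n/3$, $B\ge\frac13\log\Lambda$ and $\log\Lambda=\frac1{16}\log(1/\epsilon)$.

{\bf (i)} Let $d=1$. Then $\log(1/q)\le\log(48/\theta)\le6\log(2/\theta)$, so $N\ge8$ by \eqref{small}. The signs $\xi$ are independent of $T$ and serve as random bits of the simulator. Lemma \ref{outer}(ii) gives $\E[J]\ge N/4-1\ge N/8$. Hence $t\ge mBN/32$, where $N\ge\log\Lambda/(12\log(2/\theta))$.

{\bf (ii)} Let $D$ be the minimum in the statement, and let $d=\lceil D\log n/16\rceil$. Then $d\le\lceil n/16\rceil$, which implies $2d-1\le k$. Moreover,
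$$\log(1/q)\le d\log(1/\theta)+6\log n\le\min\{97d/D,\ 7\log(n/\theta)\}.$$
Thus $N\ge8$ and $Nd\ge D\log\Lambda/194$. Lemmas \ref{outer}(i) and \ref{sim}(ii) give $t\ge mBNd/2$.
\end{proof}

\begin{theorem}\label{holder}
Let $n,\mu,L,\gamma$ be as in Theorem \ref{main}, let $\alpha\in(0,1)$, and let $0<\epsilon\le(\gamma/n)^{C_0/(1-\alpha)}$. Consider the instances satisfying Assumptions \ref{a1}--\ref{a3} and
$$\|\nabla_yg(x,y)-\nabla_yg(x,y')\|\le3\|y-y'\|^\alpha,\quad\forall x,y,y'.$$
An algorithm that returns an $\epsilon$-solution of each with probability at least $1/2$ needs
$$\Omega\big((1-\alpha)^2\log^2(1/\epsilon)/\log(2/\theta)\big)$$
evaluations in the worst case, where the implied constant is absolute.
\end{theorem}
\begin{proof}
By \eqref{hold}, the instances \eqref{inst} belong to this class. The proof of Theorem \ref{main}(i) again gives $\E[J]\ge N/8$, and now $\E[J]\le4t/B$. Hence $t\ge BN/32$, with $\log\Lambda=\frac{1-\alpha}{16}\log(1/\epsilon)$.
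\end{proof}

\begin{remark}[{\bf Derivatives in $x$}]
Theorem \ref{main} remains true, with a smaller $c_0$, if on the instances \eqref{inst} the oracle also returns the germ at $x$ of the selected affine piece as a function of $x$. For a piece of $f_i$, the germ involves at most one sign beyond those revealed in Step 1, because the weights are switched on in order and vanish near cell boundaries. Revealing it adds one sign per evaluation. For a piece of $\eta\|u-a\|_1$, Step 2 already provides $T$ near $z$.
\end{remark}

\section{UPPER BOUND ANALYSIS}\label{sec:upper}
We first show that a double loop without warm starts attains the upper bounds in the second and third rows of Table \ref{tab}. The inner algorithm is the classical center-of-gravity method \cite{ny,nor}, in the following form.

\begin{lemma}\label{inner}
Suppose Assumption \ref{a3} holds, and fix $x$ and $\delta\in(0,1)$. Let $G$ be a known continuous, $\mu$-strongly monotone operator with $\|G\|\le M$ on $Y$, and let $p$ solve its VI on $K(x)$. Then $\OO(n\log(2M/(\mu\delta)))$ evaluations yield $\hat p\in Y$ with $\|\hat p-p\|\le\delta$.
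\end{lemma}
\begin{proof}
Note that $M\ge\mu$, and put $\tau=\mu^3\delta^4/(3M^3)$. Start from $Y$ and evaluate $g(x,\cdot)$ at the current centroid $y_j$. If $y_j\notin K(x)$, cut through $y_j$ with the subgradient. Otherwise keep the half-space $\langle G(y_j),\cdot-y_j\rangle\le0$, or return $y_j$ if $G(y_j)=0$. After $\OO(n\log(1/\tau))$ steps the remaining volume is less than $\vol(\frac\tau8\B)$.

Let $\hat K\supseteq K(x)$ be $Y$ intersected with the subgradient cuts alone, and let $\hat p$ solve the VI of $G$ on $\hat K$. Some point of $(1-\tau)\hat p+\frac\tau8\B\subseteq\hat K$ was removed by a cut at a feasible $y_j$. That point is within $3\tau$ of $\hat p$, so $\mu\|y_j-\hat p\|^2\le\langle G(y_j),y_j-\hat p\rangle\le3M\tau$. Using $p\in\hat K$ and then $y_j\in K(x)$, we obtain
$$\mu\|p-\hat p\|^2\le\langle G(p),p-\hat p\rangle\le\langle G(p),y_j-\hat p\rangle\le M\sqrt{3M\tau/\mu}=\mu\delta^2.\qedhere$$
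\end{proof}

\begin{theorem}\label{upper}
Suppose Assumptions \ref{a1}--\ref{a3} hold and $0<\epsilon\le\frac12\min\{\gamma,1-\theta\}$. A deterministic algorithm finds an $\epsilon$-solution with
$$\OO\Big(n\min\Big\{n,\frac1{\log(1/\theta)}\Big\}\log^2(1/\epsilon)\Big)$$
evaluations, where the implied constant is absolute.
\end{theorem}
\begin{proof}
Let $\tau=(1-\theta)\epsilon/2$ and $\delta=\tau^2/100$. Since $\kappa\le1/\epsilon$ and $\tau\ge\epsilon^2$, Lemma \ref{inner} computes a point $\hat S(x)$ within $\delta$ of $S(x)$ with $\OO(n\log(1/\epsilon))$ evaluations. The iteration $x_{j+1}=\hat S(x_j)$ from $x_0=0$ satisfies $\|x_j-x^*\|\le2\theta^j+\delta/(1-\theta)$. It therefore needs $\OO(\log(1/\epsilon)/\log(1/\theta))$ steps.

Alternatively, use cutting planes in the outer loop too, as in \cite{hks}. Start from $3\B$, and compute $\hat r=x-\hat S(x)$ at the centroid $x$. If $\|\hat r\|\le\tau$, stop, since $\|x-x^*\|\le(\tau+\delta)/(1-\theta)\le\epsilon$. Otherwise keep the half-space $\langle\hat r,x-\cdot\rangle\ge0$. Nonexpansiveness of $S$ gives $\langle x-S(x),x-x^*\rangle\ge\frac12\|x-S(x)\|^2\ge\tau^2/8$. So $\langle\hat r,x-x'\rangle\ge\tau^2/8-11\delta>0$ for all $x'\in x^*+\delta\B$. This ball is never cut, and the method stops within $\OO(n\log(1/\epsilon))$ steps by Lemma \ref{basic}(b).
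\end{proof}

For SQVIs we use \cite[Theorem 1]{aoj}. Suppose that $\gamma+\sqrt{1-\mu^2/L^2}<1$ and that unbiased samples of $F$ with bounded variance are available. The Inexact-VR-SQVI method averages $x_j$ with an approximation of $\PP_{K(x_j)}[w_j]$, where $w_j$ is a step from $x_j$ along minus the mean of $\lceil\rho^{-2j}\rceil$ samples. For suitable stepsizes and $\rho\in(0,1)$, projection errors of at most $\delta$ give
\begin{align}\label{aojb}
\E[\|x_j-x^*\|]\le\OO(\rho^j)+\delta/(1-\rho).
\end{align}

\begin{corollary}\label{cor}
Fix $n\ge5$, a variance bound, and $\mu,L,\gamma>0$ with $\gamma+\sqrt{1-\mu^2/L^2}<1$. Consider SQVIs satisfying Assumptions \ref{a1}--\ref{a3}, and let $\epsilon\to0$.

{\bf (i)} With Lemma \ref{inner} as its inner algorithm, Inexact-VR-SQVI attains $\E[\|\hat x-x^*\|]\le\epsilon$ using $\OO(1/\epsilon^2)$ samples and $\OO(\log^2(1/\epsilon))$ evaluations in expectation.

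{\bf (ii)} Every method with this accuracy guarantee needs $\Omega(\log^2(1/\epsilon))$ evaluations in expectation on some instance, however many samples it uses.
\end{corollary}
\begin{proof}
{\bf (i)} Start at $x_0=0$, take $\delta=(1-\rho)\epsilon/2$ in \eqref{aojb}, and stop when the first term is at most $\epsilon/2$. This takes $\OO(\log(1/\epsilon))$ iterations and $\OO(1/\epsilon^2)$ samples. The iterates stay in $Y$, so $\E[\|w_j\|]$ is bounded. Lemma \ref{inner} with $G(y)=y-w_j$ and Jensen's inequality bound the expected cost of a projection by $\OO(\log(1/\epsilon))$.

{\bf (ii)} If the expected cost is always at most $t$, stop the method after $4t$ evaluations. By Markov's inequality it returns a $4\epsilon$-solution with probability at least $1/2$, and Theorem \ref{main}(i) applies.
\end{proof}

\subsection{Instances With a Linear Rate}
The hard sets have unbounded curvature as $\epsilon\to0$, and they change shape as $x$ moves. We now show that both features are necessary. For translates, the key point is that a convergent sequence of projections has constant amortized cost. Neither the set nor the translation has to be known.

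\begin{lemma}\label{track}
Suppose Assumptions \ref{a2} and \ref{a3} hold and $K(x)=\chi(x)+K(0)$ for some map $\chi$. Fix $\rho\in(0,1)$ and $C>0$. Let pairs $(x_j,w_j)$, $0\le j\le N$, arrive one at a time, with $x_0=0$, $\|w_0\|\le C$ and $\|x_{j+1}-x_j\|+\|w_{j+1}-w_j\|\le C\rho^j$. Then each $\PP_{K(x_j)}[w_j]$ can be computed within $\rho^j$ on arrival, with $\OO(N+1)$ evaluations in total. The constant depends only on $n$, $\rho$ and $C$.
\end{lemma}
\begin{proof}
The Hausdorff distance between $K(x)$ and $K(x')$ is $\|\chi(x)-\chi(x')\|$, so $\chi$ is $\gamma$-Lipschitz. The projection $\chi+\PP_{K(0)}[w-\chi]$ is nonexpansive in $\chi$. Put $\delta_j=\rho^j/2$. It suffices to find $\hat\chi_j$ within $\delta_j$ of $\chi(x_j)$, and to project $w_j-\hat\chi_j$ onto $K(0)$ within $\delta_j$.

{\em The translation.} By Lemma \ref{basic}(c), $\OO(N+1)$ evaluations give points $p^i\in K(0)$ that maximize the $i$th coordinate within $\delta_N/(2n)$, for $i=1,\dots,n$. Set $\hat\chi_0=0$. At step $j$, a ball $U$ of radius $\OO(\rho^j)$ around $p^i+\hat\chi_{j-1}$ contains $p^i+\chi(x_j)+\rho^j\B$. Since $\frac18\B\subseteq K(x_j)\subseteq2\B$, convexity shows that $K(x_j)\cap U$ contains a ball of radius $\rho^j/32$. Hence $\OO(1)$ evaluations maximize the $i$th coordinate over $K(x_j)\cap U$ within $\delta_j/(2n)$. Subtracting $p^i_i$ gives $\chi_i(x_j)$ within $\delta_j/n$.

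{\em The projection.} Let $\phi_j(y)=\|y-w_j+\hat\chi_j\|^2$. Across all steps, maintain a point $\bar y\in K(0)$ and a convex set $\hat K\supseteq K(0)$, initially $0$ and $Y$. For the current $\hat K$, define $\Gamma_j=\phi_j-\min_{\hat K}\phi_j$ and $W_j(h)=\{y\in\hat K\mid\Gamma_j(y)\le h\}$. By convexity,
\begin{align}\label{scale}
\vol W_j(\lambda h)\le\lambda^n\vol W_j(h)\qquad(\lambda\ge1).
\end{align}
While $\Gamma_j(\bar y)>\delta_j^2$, evaluate $g(0,\cdot)$ at the centroid of $W\triangleq W_j(\Gamma_j(\bar y))$. A feasible centroid replaces $\bar y$, and an infeasible one adds a cut to $\hat K$. In both cases $\vol W$ is multiplied by at most $1-1/e$. On exit, $\bar y$ is within $\delta_j$ of the required projection, by strong convexity.

Let $t_j$ be the number of these evaluations at step $j$, and let $V_j=\vol W_j(\delta_j^2)$ on exit. We claim that
\begin{align}\label{amort}
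V_{j+1}\le\OO(1)\,(1-1/e)^{t_{j+1}}V_j.
\end{align}
The function $\phi_{j+1}-\phi_j$ is affine, with gradient of norm $2\Delta$, where $\Delta=\OO(\delta_j)$. Strong convexity gives $\Gamma_{j+1}\le\Gamma_j+2\Delta\sqrt{\Gamma_{j+1}}$ on $\hat K$. Hence $\Gamma_{j+1}\le2\Gamma_j+4\Delta^2$, and the same holds with the indices exchanged. At the start of step $j+1$, both $W$ and $W_{j+1}(\delta_{j+1}^2)$ therefore lie in $W_j(\OO(\delta_j^2))$, which has volume $\OO(V_j)$ by \eqref{scale}. This proves \eqref{amort} if $t_{j+1}=0$.

Otherwise, consider the moment before the last evaluation. Then $W=W_{j+1}(h)$ with $h>\delta_{j+1}^2$, and $\vol W=\OO((1-1/e)^{t_{j+1}}V_j)$. The set that defines $V_{j+1}$ is contained in the set $W_{j+1}(2h)$ of that moment, because $\bar y$ is never cut off. Now \eqref{scale} gives \eqref{amort}.

Finally, $\Gamma_j=\OO(1)$ on $\hat K\supseteq\frac18\B$, so \eqref{scale} gives $\vol W_j(\delta_j^2)=\Omega(\delta_j^{2n})$ at all times. Thus $t_0=\OO(1)$, and multiplying the inequalities \eqref{amort} yields $\sum_jt_j=\OO(N+1)$.
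\end{proof}

\begin{theorem}\label{linear}
Under Assumptions \ref{a1}--\ref{a3}, a deterministic algorithm finds an $\epsilon$-solution, $0<\epsilon\le1/2$, with $\OO(\log(1/\epsilon))$ evaluations in each of the following cases.

{\bf (i)} $\nabla_yg(x,\cdot)$ is $L_g$-Lipschitz for all $x$. The constant depends on $\mu,L,\gamma,L_g$.

{\bf (ii)} All sets $K(x)$ are translates of $K(0)$. The constant depends on $\mu,L,\gamma,n$.
\end{theorem}
\begin{proof}
Suppose that a fixed number $\bar t$ of inner steps, started at $y=x_j$, multiplies the distance to $S(x_j)$ by at most $(1-\theta)/4$. Let $x_{j+1}$ be the result, with $x_0=0$. Since $\|x_j-S(x_j)\|\le2\|x_j-x^*\|$, Proposition \ref{contraction} gives
\begin{align}\label{lin}
\|x_{j+1}-x^*\|\le\tfrac{1+\theta}2\|x_j-x^*\|.
\end{align}

{\bf (i)} We linearize the constraint, as in \cite{fukushima}. Fix $x$ and let $p=S(x)$. Let $y^+$ be the projection of $y-\tau F(y)$ onto
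$$\{y'\in Y\mid g(x,y)+\langle\nabla_yg(x,y),y'-y\rangle\le0\}\supseteq K(x).$$
This costs one evaluation. With $\Delta=\|y^+-y\|$, we have $g(x,y^+)\le L_g\Delta^2/2$. Slater's condition provides $\lambda\ge0$ with $\langle F(p),y'-p\rangle+\lambda g(x,y')\ge0$ for all $y'\in Y$, and $y'=0$ shows that $\lambda\le24L$. Therefore
\begin{align*}
\|y^+-p\|^2&\le\|y-p\|^2-\Delta^2-2\tau\langle F(y),y^+-p\rangle\\
&\le(1-2\tau\mu)\|y-p\|^2+2\tau L\Delta\|y-p\|-(1-24\tau LL_g)\Delta^2.
\end{align*}
For $\tau=\min\{\mu/(2L^2),1/(48LL_g)\}$ this is at most $(1-\tau\mu)\|y-p\|^2$. So a constant $\bar t$ suffices.

{\bf (ii)} The inner step $y\mapsto\PP_{K(x_j)}[y-\mu F(y)/L^2]$ is a contraction with factor $\sqrt{1-\kappa^{-2}}$ and fixed point $S(x_j)$, so again a constant $\bar t$ suffices. Define $\rho$ by $\rho^{\bar t}=(3+\theta)/4$, and compute the $l$th projection of the whole run within $\rho^l$, for $l=0,1,\dots$. This adds at most $\bar t\rho^{j\bar t}$ to the right side of \eqref{lin}. Hence the outer and inner iterates at the $l$th projection are within $\OO(\rho^l)$ of $x^*$. The requested projections thus satisfy the hypotheses of Lemma \ref{track}, with $N=\OO(\log(1/\epsilon))$.
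\end{proof}

\section{CONCLUDING REMARKS}\label{sec:end}
Under Assumptions \ref{a1}--\ref{a3}, with fixed parameters and $n\ge5$, the best worst-case error after $t$ constraint evaluations is $\exp(-\Theta(\sqrt t))$ for every $\gamma\in(0,\mu/L)$. The inner iteration count of \cite{aoj} can thus be reduced to order $\log^2(1/\epsilon)$ and, for general convex constraints, no further. A linear rate returns for constraints with Lipschitz gradients and for translates of a fixed set.

These results concern high accuracy and count only oracle calls; the upper bounds do not charge for centroids or for subproblems on known sets. Two gaps remain when $\theta$ is close to one. The deterministic bounds differ by a factor of up to $\log n$ for $\theta>n^{-1/n}$, and the nearly quadratic dependence on $n$ is proved only for deterministic algorithms.

\end{document}
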